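# A Counting Proof for Restricted-Sampling Noisy Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof that the adaptive algorithm of Pimentel-Alarcón and Nowak recovers the column space of almost every low-rank matrix from restricted, noisy samples. The hard step is the linear independence of certain sparse normal vectors. We obtain it from one count of unknowns and equations, without matchings, induction or identities between minors. The guarantees for noisy and exact completion follow in a few lines.**

## I. Introduction

Low-rank matrix completion asks for the unobserved entries of a matrix of rank $r$. In applications such as recommender systems and distributed sensing, only certain groups of rows can be observed together.

Pimentel-Alarcón and Nowak [1] designed an algorithm for this situation. It samples groups of $r+1$ rows, estimates one normal vector to the column space from each group, and intersects the resulting hyperplanes. Their main theorem says that this intersection converges to the true column space. The difficulty is to show that the normal vectors are linearly independent, which [1] imports from [2]. The shortest other proof that we know goes through Hall's marriage theorem.

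In this paper we replace that step with a count. After rescaling, a minimal dependency among $k+1$ normal vectors lies in a fixed linear space of dimension at most $kr$. Up to scale it therefore has at most $kr-1$ parameters. Yet it determines $kr$ entries of a basis of the column space from the others. So almost no column space admits one.

### Organization of the paper

Section II gives the model, the algorithm and the theorems of [1]. Section III compares our argument with earlier ones, and Section IV contains all the proofs. Section V uses two examples to explain the hypotheses.

## II. Model, algorithm and main results

Fix $1\le r<d$. Let $\mathbf X=\mathbf U\boldsymbol\Theta$ be a $d\times N$ matrix of rank $r$, where $\mathbf U\in\mathbb R^{d\times r}$ is a basis of its column space $S$. We observe entries of
$$\mathbf Y=\mathbf X+\mathbf Z.$$
The noise $\mathbf Z$ has i.i.d. entries with mean zero, variance $\sigma^2$ and finite fourth moment. The signal $\mathbf X$ is fixed, or is independent of $\mathbf Z$ and conditioned on.

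*Almost every* (a.e.) refers to Lebesgue measure on the factors. This agrees with the notion on the manifold of rank-$r$ matrices, because multiplication of full-rank factors is a submersion onto that manifold. A set used as a subscript selects rows, and $\|\cdot\|$ is the Euclidean or spectral norm.

A family $\Upsilon$ lists the sets of rows that may be sampled together. A *pattern* $\boldsymbol\Omega$ consists of $d-r$ sets $\omega_i\subset\{1,\dots,d\}$, each of size $r+1$. The two conditions of [1] are as follows.

**C1** For each $n\ge1$, any $n$ of the sets $\omega_i$ together cover at least $n+r$ rows.

**A1** Some pattern satisfying **C1** has all its sets in $\Upsilon$.

**Algorithm 1** (from [1]).

1. Try the patterns satisfying **C1** in turn, until one has all its sets in $\Upsilon$.
2. For each $i$, sample $N_i\ge r$ columns on $\omega_i$, giving $\mathbf Y_{\omega_i}=\mathbf U_{\omega_i}\boldsymbol\Theta_i+\mathbf Z_{\omega_i}$. Here $\boldsymbol\Theta_i$ holds the corresponding columns of $\boldsymbol\Theta$.
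3. Take a unit eigenvector of $\mathbf Y_{\omega_i}\mathbf Y_{\omega_i}^{\mathsf T}$ for its least eigenvalue. Pad it with zeros outside $\omega_i$ to get $\hat{\mathbf a}_i\in\mathbb R^d$.
4. Set $\hat{\mathbf A}=[\hat{\mathbf a}_1\ \cdots\ \hat{\mathbf a}_{d-r}]$ and $\hat S=\ker\hat{\mathbf A}^{\mathsf T}$, and let $\hat{\mathbf U}$ be a basis of $\hat S$.
5. Sample all columns on an allowed set $\upsilon$ of $r$ rows, and return $\hat{\mathbf X}=\hat{\mathbf U}\hat{\mathbf U}_\upsilon^{-1}\mathbf Y_\upsilon$.

Letting $N_i$ grow means appending columns to the $i$th block, chosen without regard to the noise. In taking this limit, the proof in [1] treats the signal covariance $\frac1{N_i}\mathbf X_{\omega_i}\mathbf X_{\omega_i}^{\mathsf T}$ as a fixed matrix of rank $r$. We make this convention explicit in a weaker form: in all limits, the signal does not fade away, that is,
$$\liminf_{N_i\to\infty}\ \tfrac1{N_i}\lambda_{\min}(\boldsymbol\Theta_i\boldsymbol\Theta_i^{\mathsf T})>0\qquad\text{for each } i.\tag{1}$$

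Condition (1) holds with probability one if the columns are drawn i.i.d. from any density on $S$, as in [2]. To see this, apply the strong law to $\boldsymbol\theta\boldsymbol\theta^{\mathsf T}\mathbf 1\{\|\boldsymbol\theta\|\le R\}$, whose mean is positive definite for large $R$. Example 2 shows that the theorem of [1] is false without some convention of this kind.

The main theorem is the following. Subspaces are said to converge when their orthogonal projectors do.

**Theorem 1.** *Assume **A1**. For a.e. $\mathbf X$, with probability one over the noise, $\hat S\to S$ as $\min_iN_i\to\infty$.*

The exceptional set depends only on $S$. Outside it, the conclusion holds for every sequence of columns obeying (1), and the $N_i$ may grow at unrelated rates.

The two completion guarantees of [1] follow. Let $\mathbf X^\star$ be the matrix with columns in $S$ that best fits $\mathbf Y_\upsilon$ on the rows $\upsilon$.

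**Theorem 2.** *In the setting of Theorem 1, each column of $\hat{\mathbf X}$ converges to the corresponding column of $\mathbf X^\star$, and $\|\hat{\mathbf X}-\mathbf X^\star\|/\|\mathbf X^\star\|\to0$.*

**Theorem 3.** *Assume **A1**. If there is no noise and every $N_i$ equals $r$, then Algorithm 1 returns $\mathbf X$ exactly, for a.e. $\mathbf X$.*

## III. What we gain by counting

The independence statement behind these theorems (Lemma 1 below) is known in several forms. Besides [2], it appears in Whiteley's work on scene analysis [3], in the study of linkage matching fields [4, 5], and in coding theory [6, Proposition 2.1]. Only the proof is offered as new.

The proof in [2] starts from a minimal dependent set, and we keep that first move. It then shows that the normal vectors have full support, splits their matrix into blocks, proves a rank statement for one block, and inverts a sub-block. Finally it transfers the resulting polynomial equation to coordinates on the Grassmannian.

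The shortest earlier route that we know builds on Sturmfels and Zelevinsky [4]; see also [5, 7]. It has four steps:

1. Hall's theorem gives a matching in the pattern after any $r$ rows are deleted.
2. Hence some matrix supported on the pattern has all its maximal minors nonzero.
3. By duality of minors, its orthogonal complement is in general position. So the columns of that matrix are the normal vectors of one particular subspace.
4. Cramer's rule makes the normal vectors polynomial in $\mathbf U$, which carries independence from that subspace to almost all others.

The recent proof of Whiteley's picture theorem by Dewar, Liwski, Lundqvist and Mohammadi [8] also uses Hall's theorem.

Our argument needs none of these four steps. It constructs no example, and does not need the normal vectors to be unique or to have full support. The key is to absorb the coefficients of a dependency into the vectors. The dependency then becomes a linear system whose equations share no unknowns, and **C1** simply counts those equations.

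Comparing the parameters of a witness with the conditions it imposes is a standard method in algebraic geometry. Its finite-field counterpart is the first-moment method for random linear codes. The closest use that we know is by Levi, Mosheiff and Shagrithaya [9], whose witnesses are also matrices with linear constraints on each row.

The noise step is a case of the classical consistency of total least squares [10, 11]. We prove it by the usual comparison of the objective at the estimate and at the truth. Compactness then finishes the proof, with no perturbation theorem. Quantitative perturbation bounds for this kind of subspace estimator, which take [2] as an input, are given in [12].

## IV. Proofs

We use the strong law of large numbers and one fact from calculus: *a smooth map from a manifold of dimension $q<p$ into $\mathbb R^p$ has an image of measure zero.* Indeed, countably many compact coordinate cubes cover the manifold. The map is Lipschitz on each, so the image of each is covered by $O(\varepsilon^{-q})$ balls of radius $\varepsilon$, whose total volume tends to zero.

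**Lemma 1.** *For a.e. $\mathbf U$ the following holds. If $\boldsymbol\Omega$ satisfies **C1**, and each $\mathbf a_i$ is a nonzero vector supported in $\omega_i$ with $\mathbf U^{\mathsf T}\mathbf a_i=0$, then $\mathbf a_1,\dots,\mathbf a_{d-r}$ are linearly independent.*

*Proof.* Suppose this fails for $\mathbf U$. Take a minimal dependent subfamily, indexed by a set $I$ of size $k+1\ge2$, and rescale its vectors by nonzero factors so that they sum to zero. They now form a nonzero point $\mathbf b$ of the linear space
$$L=\Big\{(\mathbf b_i)_{i\in I}\ :\ \operatorname{supp}\mathbf b_i\subset\omega_i,\ \ \sum_{i\in I}\mathbf b_i=0\Big\},$$
which does not depend on $\mathbf U$. Scale $\mathbf b$ to lie on the unit sphere of $L$.

The system defining $L$ has $(k+1)(r+1)$ unknowns, and one equation for each row in $\bigcup_{i\in I}\omega_i$. These equations are independent, because they involve disjoint, nonempty sets of unknowns. By **C1** there are at least $k+1+r$ of them, so
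$$\dim L\ \le\ (k+1)(r+1)-(k+1+r)\ =\ kr.\tag{2}$$

Let $\mathbf M$ be the $d\times k$ matrix of the first $k$ vectors of $\mathbf b$. By minimality it has rank $k$, so $\mathbf M_J$ is invertible for some set $J$ of $k$ rows. The equation $\mathbf M^{\mathsf T}\mathbf U=0$ then gives
$$\mathbf U_J=-(\mathbf M_J^{\mathsf T})^{-1}\,\mathbf M_{J^c}^{\mathsf T}\,\mathbf U_{J^c}.$$

Thus $\mathbf U$ is a smooth function of $(\mathbf b,\mathbf U_{J^c})$, where $\mathbf b$ ranges over the open part of the unit sphere of $L$ on which $\mathbf M_J$ is invertible. By (2), the domain of this function has dimension at most
$$(kr-1)+(d-k)r=dr-1.$$
Its image therefore has measure zero in $\mathbb R^{d\times r}$. There are finitely many choices of $\boldsymbol\Omega$, $I$ and $J$, and every failing $\mathbf U$ lies in one of the corresponding images. ∎

The second lemma removes the noise.

**Lemma 2.** *For each $i$, with probability one, $\mathbf U^{\mathsf T}\hat{\mathbf a}_i\to0$ as $N_i\to\infty$.*

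*Proof.* Within this proof, put $n=N_i$, write $\mathbf X,\mathbf Y,\mathbf Z$ for the $(r+1)\times n$ blocks on $\omega_i$, and write $\hat{\mathbf a}$ for the eigenvector before padding.

Since $\mathbf X$ has rank at most $r$, there is a unit vector $\mathbf a$ with $\mathbf X^{\mathsf T}\mathbf a=0$. There is also a nonrandom $n\times r$ matrix $\mathbf Q$ with orthonormal columns such that $\mathbf X^{\mathsf T}=\mathbf Q\mathbf Q^{\mathsf T}\mathbf X^{\mathsf T}$.

Let $t=\|\mathbf X^{\mathsf T}\hat{\mathbf a}\|$. By the choice of $\hat{\mathbf a}$, we have $\|\mathbf Y^{\mathsf T}\hat{\mathbf a}\|^2\le\|\mathbf Y^{\mathsf T}\mathbf a\|^2=\|\mathbf Z^{\mathsf T}\mathbf a\|^2$. Expanding the left side gives
$$
\begin{aligned}
t^2&\le-2\,\hat{\mathbf a}^{\mathsf T}\mathbf Z\mathbf X^{\mathsf T}\hat{\mathbf a}+\|\mathbf Z^{\mathsf T}\mathbf a\|^2-\|\mathbf Z^{\mathsf T}\hat{\mathbf a}\|^2\\
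&\le 2t\,\|\mathbf Z\mathbf Q\|+2\,\|\mathbf Z\mathbf Z^{\mathsf T}-n\sigma^2\mathbf I\|.
\end{aligned}
$$
Since $2t\|\mathbf Z\mathbf Q\|\le t^2/2+2\|\mathbf Z\mathbf Q\|^2$, it follows that
$$t^2\le4\,\|\mathbf Z\mathbf Q\|^2+4\,\|\mathbf Z\mathbf Z^{\mathsf T}-n\sigma^2\mathbf I\|.$$

The second term is $o(n)$ almost surely, by the strong law. For the first, each of the $(r+1)r$ entries of $\mathbf Z\mathbf Q$ has the form $\xi_n=\sum_jq_jz_j$, with independent noise entries $z_j$ and $\sum_jq_j^2=1$. So $\mathsf E\,\xi_n^4\le\mathsf E\,z_1^4+3\sigma^4$. Hence $\sum_n\xi_n^4/n^2$ has finite mean, which forces $\xi_n^2=o(n)$ almost surely.

We conclude that
$$\lambda_{\min}(\boldsymbol\Theta_i\boldsymbol\Theta_i^{\mathsf T})\,\|\mathbf U^{\mathsf T}\hat{\mathbf a}_i\|^2\ \le\ \|\boldsymbol\Theta_i^{\mathsf T}\mathbf U^{\mathsf T}\hat{\mathbf a}_i\|^2\ =\ t^2\ =\ o(n),$$
and (1) gives the claim. ∎

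*Proof of Theorem 1.* There are finitely many patterns, so by **A1** the first step of the algorithm ends. Fix $\mathbf U$ as in Lemma 1, and an outcome of the noise for which Lemma 2 holds for every $i$.

The columns of $\hat{\mathbf A}$ are unit vectors. So any sequence of sample sizes with $\min_iN_i\to\infty$ has a subsequence along which $\hat{\mathbf A}$ converges, say to $\mathbf A$. The $i$th column of $\mathbf A$ is a unit vector supported in $\omega_i$, and it is orthogonal to $S$ by Lemma 2. By Lemma 1, $\mathbf A$ has rank $d-r$, so $\ker\mathbf A^{\mathsf T}=S$.

Along this subsequence $\hat{\mathbf A}$ eventually has full column rank, and the projectors satisfy
$$\mathbf P_{\hat S}=\mathbf I-\hat{\mathbf A}(\hat{\mathbf A}^{\mathsf T}\hat{\mathbf A})^{-1}\hat{\mathbf A}^{\mathsf T}\ \longrightarrow\ \mathbf I-\mathbf A(\mathbf A^{\mathsf T}\mathbf A)^{-1}\mathbf A^{\mathsf T}=\mathbf P_S.$$
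Since every sequence has such a subsequence, $\hat S\to S$. ∎

*Proof of Theorem 2.* For a.e. $\mathbf U$, any $r$ of its rows are independent. Hence $\mathbf X^\star=\mathbf B\mathbf Y_\upsilon$ with $\mathbf B=\mathbf U\mathbf U_\upsilon^{-1}$, and $\mathbf X^\star_\upsilon=\mathbf Y_\upsilon$.

The matrix $\hat{\mathbf B}=\hat{\mathbf U}\hat{\mathbf U}_\upsilon^{-1}$ does not depend on the basis chosen for $\hat S$. By Theorem 1 we may eventually take $\hat{\mathbf U}=\mathbf P_{\hat S}\mathbf U$, which tends to $\mathbf U$. So $\hat{\mathbf B}$ is eventually defined and tends to $\mathbf B$. Both claims follow from $\hat{\mathbf X}-\mathbf X^\star=(\hat{\mathbf B}-\mathbf B)\mathbf X^\star_\upsilon$. ∎

*Proof of Theorem 3.* For a.e. $\boldsymbol\Theta$, each $r\times r$ block $\boldsymbol\Theta_i$ is invertible. Without noise, $\boldsymbol\Theta_i^{\mathsf T}\mathbf U^{\mathsf T}\hat{\mathbf a}_i=0$, so $\mathbf U^{\mathsf T}\hat{\mathbf a}_i=0$. Lemma 1 gives $\hat S=S$, and therefore $\hat{\mathbf X}=\mathbf U\mathbf U_\upsilon^{-1}\mathbf U_\upsilon\boldsymbol\Theta=\mathbf X$. ∎

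The converse of Lemma 1, also stated in [1], is immediate. If $n$ sets cover only $m<n+r$ rows, then for a.e. $\mathbf U$ their normal vectors lie in a space of dimension $m-r<n$, so they are dependent.

## V. Examples

Neither example is used in the proofs.

**Example 1 (the exceptional set).** Let $d=6$ and $r=2$, and let the $j$th row of $\mathbf U$ be $(1,j)$. The sets $\{1,2,4\}$, $\{1,3,5\}$, $\{2,3,6\}$, $\{4,5,6\}$ satisfy **C1**. The vector $(0,0,2,0,4,8)$ is an affine function of $j$ on each set, so it is orthogonal to all four normal vectors. It is not in $S$, so those vectors are dependent. Thus Lemma 1 can fail even when every $r\times r$ minor of $\mathbf U$ is nonzero.

**Example 2 (a fading signal).** Let $\mathbf U$ and $\mathbf Z$ be standard Gaussian, and draw the $j$th column of $\boldsymbol\Theta$ independently from $\mathcal N(0,4^{-j}\mathbf I)$. For every $N$, the matrix $\mathbf X$ almost surely avoids any prescribed null set. However, its total energy stays bounded, so (1) fails.

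Condition on $\mathbf X$, and use the block notation of Lemma 2. Then $\mathbf Y\mathbf Y^{\mathsf T}-\mathbf Z\mathbf Z^{\mathsf T}$ is bounded in probability. By the central limit theorem, $(\mathbf Y\mathbf Y^{\mathsf T}-n\mathbf I)/\sqrt n$ converges in law to a symmetric Gaussian matrix that is rotation invariant and almost surely has distinct eigenvalues. So the line spanned by $\hat{\mathbf a}$ becomes uniformly distributed. But $\hat S\to S$ would force $\mathbf U^{\mathsf T}\hat{\mathbf a}_i\to0$. Convergence therefore fails, even in probability.

## VI. Conclusions

The three recovery theorems of [1] rest on inequality (2): under **C1**, a dependency among the normal vectors has fewer parameters than the conditions it places on the subspace. This count replaces the block elimination and the matching arguments of earlier proofs. One least-squares inequality and compactness supply the rest.
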